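\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{counterexample}{Counterexample}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ELS}{\mathbb{ELS}}

\begin{document}
\title{A short proof of the comparison of second-order statistics from exponentiated location-scale samples on their common support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}Abstract\end{center}
Das and Kayal compared the second-order statistics of two exponentiated location-scale samples under weak majorization of the locations and the reciprocal scales. Their assumptions are similarly ordered parameter vectors, a common shape parameter at most one, a baseline hazard rate $r_b$ with $wr_b(w)$ decreasing, and either independence or a common Archimedean survival copula with log-concave generator. We prove their inequality between survival functions by tangent lines and summation by parts, without Schur-convexity. One argument covers location and scale, with or without dependence. The inequality is proved on the common support of the components, which is the whole range reached by the original argument. We show that it can fail below this range when there are at least three components.

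\section{Introduction}
Write $X_{1:n}\le\cdots\le X_{n:n}$ for the ordered lifetimes of $n\ge2$ components. A fail-safe system tolerates one failure and stops at the next, so its lifetime is the second-order statistic $X_{2:n}$. A natural question is whether heterogeneity of the components lengthens this lifetime.

\cite{PP} answered this question for all order statistics of independent variables with proportional hazards, using majorization of the cumulative hazards. \cite{Pal} studied the hazard rate of $X_{2:n}$ for exponential components. Under Archimedean dependence, \cite{LFL} treated the scale model, while \cite{HBH} and \cite{Lv} treated semiparametric families. \cite{DK} considered the exponentiated location-scale (ELS) model, which is our subject. \cite{Tor} compared coherent systems by composing a Schur-convex or Schur-concave distortion with a convex or concave marginal map. \cite{AHO} compared intermediate order statistics under a coordinatewise ordering of the parameters.

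The proofs of \cite{DK} and \cite{Lv} differentiate the survival function of $X_{2:n}$ in each parameter and compare the partial derivatives in pairs. They then invoke a differential criterion for Schur-convexity, and a further theorem to pass to a weaker majorization order. Das and Kayal also import a monotonicity lemma from \cite{BHM}, and redo the calculation for location, scale and dependence. The composition theorems of \cite{Tor} have short proofs, but they take the Schur property as a hypothesis. They also use the same marginal map in every coordinate, whereas here each coordinate has its own scale.

The proof below needs none of these results and never differentiates the survival function of $X_{2:n}$. It repeats one step: bound a difference by a tangent line and sum by parts. This device is classical in the proofs of the Karamata and Tomi\'c--Weyl inequalities (see \citealp{MOA}). The use of cumulative hazards as coordinates goes back to \cite{PP}. Their Archimedean analogue is used for extremes by \cite{Tor}, and the logarithmic scale appears in \cite{Lv}. Our contribution is the reduction of the whole comparison to the two inequalities \eqref{eq:key} and \eqref{eq:log}.

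\subsection{ELS model, the result and plan of the paper}
Let $F_b$ be an absolutely continuous distribution function with $F_b(0)=0$ and hazard rate $r_b$. Put
\[
a=\inf\{w:F_b(w)>0\},\qquad R=-\log(1-F_b).
\]
We assume $F_b<1$ everywhere, which is automatic if $r_b$ or $wr_b(w)$ decreases on the support. The ELS distribution with location $\lambda$, scale $\theta$ and shape $\alpha$ has distribution function $F_b^{\alpha}((x-\lambda)/\theta)$. Its support begins at $\lambda+a\theta$.

We write DK~3.1 for Theorem 3.1 of \cite{DK}, and so on. All our comments concern that arXiv text; we have not compared it with the journal article \citep{DK24}. Its central result is DK~3.1, together with the Archimedean version DK~3.10 and the scale versions DK~3.3, 3.6(i) and 3.13. These assert $X_{2:n}\ge_{st}Y_{2:n}$ when $wr_b(w)$ is decreasing, a hypothesis with two possible readings.
\begin{itemize}
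\item If it is imposed on all of $(0,\infty)$, as printed, no distribution satisfies it and the statements hold vacuously (Remark \ref{rem:void}).
\item If it is imposed on $(a,\infty)$, as in the Pareto example of Das and Kayal, the inequality between the survival functions can fail at small $x$ (Counterexample \ref{cex:range}).
\end{itemize}
We adopt the second reading. The original proof applies the hypothesis at every point $(x-\lambda_i)/\theta_i$, so it operates only for
\begin{equation}\label{eq:x0}
x\ge x_0:=\max_{1\le i\le n}(\lambda_i+a\theta_i).
\end{equation}
Theorem \ref{th:main} proves all five results at once on this whole range, with no additional hypothesis.

Section 2 contains the definitions and three short lemmas. Section 3 gives the main proof, applies the same step to the companion results, and ends with two counterexamples. Section 4 records a reliability bound, and Section 5 concludes.

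Monotonicity is meant in the weak sense. For a convex or concave function, a prime denotes the right derivative. The sets of positive vectors with decreasing and increasing coordinates are $\mathcal D_+$ and $\mathcal I_+$, respectively, and $\bm 1_n=(1,\dots,1)$.

\section{Preliminaries}
\subsection{Stochastic orders}
\begin{definition}
For random variables $Z$ and $W$ with survival functions $\bar F_Z,\bar F_W$ and hazard rates $r_Z,r_W$, we write $Z\ge_{st}W$ if $\bar F_Z\ge\bar F_W$ everywhere, and $Z\ge_{hr}W$ if $r_Z\le r_W$ everywhere.
\end{definition}

\subsection{Majorization and related orders}
Let
\[
\K=\{\bm d\in\mathbb R^n: d_1+\cdots+d_k\ge0\text{ for }k=1,\dots,n\}.
\]
This set is closed under addition and under increasing any coordinate. We need the majorization orders only for ordered vectors, where they take the following form.

\begin{definition}
For $\bm\lambda,\bm\mu,\bm\theta,\bm\delta\in\mathcal D_+$, weak submajorization and weak supermajorization are given respectively by
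\[
\bm\lambda\succeq_w\bm\mu\iff\bm\lambda-\bm\mu\in\K,
\qquad
1/\bm\theta\succeq^w1/\bm\delta\iff1/\bm\delta-1/\bm\theta\in\K.
\]
Either relation is majorization, written $\succeq^m$, when the two vectors compared have equal sums. Vectors in $\mathcal I_+$ are compared after reversing their coordinates.
\end{definition}

\begin{lemma}[Abel]\label{lem:abel}
If $\bm d\in\K$ and $c_1\ge\cdots\ge c_n\ge0$, then $(c_1d_1,\dots,c_nd_n)\in\K$.
\end{lemma}
\begin{proof}
With $D_i=d_1+\cdots+d_i$, every term on the right of
\begin{equation}\label{eq:abel}
\sum_{i\le k}c_id_i=c_kD_k+\sum_{i<k}(c_i-c_{i+1})D_i
\end{equation}
is nonnegative.
\end{proof}

Let $\psi$ generate an $n$-dimensional Archimedean copula. In particular, $\psi$ is continuous, decreasing and convex on $[0,\infty)$, with $\psi(0)=1$ and $\psi(\infty)=0$ (see \citealp{MN}). Let $\phi$ be its inverse on $(0,1]$, and put
\[
g(w)=\phi\bigl(1-F_b^\alpha(w)\bigr).
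\]
We write $\bm X\sim\ELS(\bm\lambda,\bm\theta,\alpha;F_b,\psi)$ if $\bm X$ has ELS marginals and this survival copula, that is,
\[
\Pr(X_1>x_1,\dots,X_n>x_n)=\psi\Bigl(\sum_{i=1}^n g\Bigl(\frac{x_i-\lambda_i}{\theta_i}\Bigr)\Bigr).
\]
Independence corresponds to the log-concave generator $\psi(z)=e^{-z}$.

Set $t_i=g((x-\lambda_i)/\theta_i)$ and $T=\sum_i t_i$. The event $X_{2:n}>x$ occurs when either the first $n-1$ components all survive time $x$, or a single component $i<n$ is the only one to have failed. Hence
\begin{equation}\label{eq:P}
\bar F_{X_{2:n}}(x)=P(\bm t):=\psi(T-t_n)+\sum_{i<n}\bigl[\psi(T-t_i)-\psi(T)\bigr].
\end{equation}

\begin{lemma}\label{lem:P}
Let $\bm t,\bm s\in(0,\infty)^n$, with $s_1\le\cdots\le s_n$ and $\bm s-\bm t\in\K$. Then $P(\bm t)\ge P(\bm s)$.
\end{lemma}
\begin{proof}
Put $S=\sum_i s_i\ge T$. By convexity, $\psi(T-t_i)-\psi(T)\ge\psi(S-t_i)-\psi(S)$. Using this, and then the tangents of $\psi$ at the points $S-s_i$, we get
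\begin{align}
P(\bm t)-P(\bm s)&\ge\psi(T-t_n)-\psi(S-s_n)+\sum_{i<n}\bigl[\psi(S-t_i)-\psi(S-s_i)\bigr]\nonumber\\
&\ge\sum_{i<n}\bigl[\psi'(S-s_i)-\psi'(S-s_n)\bigr](s_i-t_i).\label{eq:key}
\end{align}
The last brackets are nonnegative and decreasing in $i$, so the sum is nonnegative by Lemma \ref{lem:abel}.
\end{proof}

\begin{lemma}\label{lem:h}
If $0<\alpha\le1$ and $\psi$ is log-concave, then $g=h\circ R$ on $(a,\infty)$, where $h$ is increasing and concave on $(0,\infty)$.
\end{lemma}
\begin{proof}
Take $h(y)=\phi(e^{-\kappa(y)})$, where
\[
e^{-\kappa(y)}=1-(1-e^{-y})^\alpha=\alpha e^{-y}+\sum_{j\ge2}\frac{\alpha(1-\alpha)\cdots(j-1-\alpha)}{j!}\,e^{-jy}.
\]
The coefficients are nonnegative, so the series is decreasing and, by H\"older's inequality, log-convex. Thus $\kappa$ is increasing and concave. So is $z\mapsto\phi(e^{-z})$, being the inverse of the increasing convex function $-\log\psi$. The composition $h$ inherits both properties.
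\end{proof}

For $\psi(z)=e^{-z}$, Lemma \ref{lem:P} is essentially a case of the theorem of \cite{PP}. For general $\psi$, its conclusion is implicit in the derivative calculations of \cite{DK} and \cite{Lv}. The concavity of $\kappa$ is the known decreasing hazard rate property of the generalized exponential law \citep{GK}, obtained here from the mixture principle of \cite{Pro}.

\section{Main results}
Throughout this section,
\[
\bm X\sim\ELS(\bm\lambda,\bm\theta,\alpha;F_b,\psi),\qquad
\bm Y\sim\ELS(\bm\mu,\bm\delta,\alpha;F_b,\psi),
\]
and $x_0$ is given by \eqref{eq:x0}. For a given $x$ we write
\[
u_i=\frac{x-\lambda_i}{\theta_i},\qquad v_i=\frac{x-\mu_i}{\delta_i},\qquad t_i=g(u_i),\qquad s_i=g(v_i).
\]

\subsection{Independent and interdependent cases: survival functions}

\begin{theorem}\label{th:main}
Let $0<\alpha\le1$, let $\psi$ be log-concave, and let $\bm\lambda,\bm\mu,\bm\theta,\bm\delta$ all lie in $\mathcal D_+$ (or all in $\mathcal I_+$). Suppose that $wr_b(w)$ is decreasing on $(a,\infty)$. If $\bm\lambda\succeq_w\bm\mu$ and $1/\bm\theta\succeq^w1/\bm\delta$, then
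\begin{equation}\label{eq:main}
\bar F_{X_{2:n}}(x)\ge\bar F_{Y_{2:n}}(x)\qquad\text{for all }x\ge x_0.
\end{equation}
\end{theorem}
\begin{proof}
Reversing the indices if necessary, we take the vectors in $\mathcal D_+$. By right continuity we may take $x>x_0$. Since $\mu_1\le\lambda_1$ and $\delta_1\le\theta_1$, all $u_i$ and $v_i$ exceed $a$. Moreover $v_i$, and hence $s_i$, increases with $i$. The inequality $\log z\ge1-1/z$ gives
\begin{equation}\label{eq:log}
\log\frac{v_i}{u_i}=\log\frac{x-\mu_i}{x-\lambda_i}+\log\frac{\theta_i}{\delta_i}
\ge\frac{1}{x-\mu_i}(\lambda_i-\mu_i)+\delta_i\Bigl(\frac1{\delta_i}-\frac1{\theta_i}\Bigr).
\end{equation}
The weights $1/(x-\mu_i)$ and $\delta_i$ are positive and decreasing, so $(\log(v_i/u_i))_i\in\K$ by Lemma \ref{lem:abel}.

The function $R(e^z)$ has the nonnegative decreasing derivative $e^zr_b(e^z)$ for $e^z>a$. By Lemma \ref{lem:h}, $G(z)=g(e^z)$ is therefore increasing and concave there, and
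\[
s_i-t_i=G(\log v_i)-G(\log u_i)\ge G'(\log v_i)\log\frac{v_i}{u_i}.
\]
The weights $G'(\log v_i)$ are nonnegative and decreasing, so $\bm s-\bm t\in\K$ by Lemma \ref{lem:abel}. Now \eqref{eq:P} and Lemma \ref{lem:P} give \eqref{eq:main}.
\end{proof}

On the range \eqref{eq:x0}, the choice $\bm\theta=\bm\delta$ gives DK~3.10, and $\bm\lambda=\bm\mu$ gives DK~3.13. Taking $\psi(z)=e^{-z}$ gives DK~3.1, 3.3 and 3.6(i). When all components share a scale or a location, the logarithm is not needed.

\begin{theorem}\label{th:dfr}
If $\bm\theta=\bm\delta=\theta\bm1_n$ or $\bm\lambda=\bm\mu=\lambda\bm1_n$, then Theorem \ref{th:main} remains true when only $r_b(w)$, rather than $wr_b(w)$, is assumed decreasing on $(a,\infty)$.
\end{theorem}
\begin{proof}
Make the same initial reductions. The vector $\bm v-\bm u$ equals $(\bm\lambda-\bm\mu)/\theta$ or $(x-\lambda)(1/\bm\delta-1/\bm\theta)$, so it lies in $\K$. Now $R$, and hence $g$, is increasing and concave on $(a,\infty)$. Thus $s_i-t_i\ge g'(v_i)(v_i-u_i)$ with nonnegative decreasing weights. Apply Lemmas \ref{lem:abel} and \ref{lem:P}.
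\end{proof}

\begin{corollary}\label{cor:st}
Under the assumptions of Theorem \ref{th:main} or \ref{th:dfr}, suppose that at most one index $i$ has $\lambda_i+a\theta_i<x_0$. Then $X_{2:n}\ge_{st}Y_{2:n}$. This applies in particular if $n=2$, or if $a=0$ and $\bm\lambda=\lambda\bm1_n$.
\end{corollary}
\begin{proof}
At most one component of $\bm X$ can fail before $x_0$, so $\bar F_{X_{2:n}}(x)=1$ for $x<x_0$. For $x\ge x_0$, use \eqref{eq:main}.
\end{proof}

Theorem \ref{th:dfr} gives DK~3.2 and 3.11 on the range \eqref{eq:x0}. A hazard rate decreasing on all of $(0,\infty)$ forces $a=0$, so the corollary gives DK~3.4 and 3.14 exactly as printed.

\begin{remark}\label{rem:void}\rm
Suppose $wr_b(w)$ were decreasing on all of $(0,\infty)$. Choose $w_0$ with $r_b(w_0)>0$. Then $r_b(w)\ge w_0r_b(w_0)/w$ on $(0,w_0)$, so $R(w)=\int_0^wr_b=\infty$ for every $w>0$, which is impossible. Similarly, $w^2r_b(w)$ cannot be decreasing even on $(a,\infty)$: the hazard rate would be integrable at infinity, giving $F_b(\infty)<1$. Hence DK~3.5, 3.6(ii) and 3.12, which assume this, hold vacuously.
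\end{remark}

\subsection{Independent case: hazard rates}
The same step proves the inequalities of DK~3.7--3.9 for $x>x_0$. Write $q=F_b/(1-F_b)$, which is the ratio of the baseline hazard rate to the reversed hazard rate. Conditions on the baseline are imposed on $(a,\infty)$, where the derivatives used are assumed to exist.

\begin{theorem}\label{th:hr}
Let the components be independent, let $\alpha=1$ and $x>x_0$, and let $\bm\lambda,\bm\mu,\bm\theta,\bm\delta$ all lie in $\mathcal D_+$ (or all in $\mathcal I_+$).
\begin{itemize}
\item[(i)] Suppose $\bm\theta=\bm\delta$, $\bm\lambda\succeq^m\bm\mu$, $r_b$ is decreasing and $q$ is convex. Suppose also that either $\bm\theta=\theta\bm1_n$ and $r_b'$, $-q''$ are increasing, or $w^2r_b'(w)$, $-w^2q''(w)$ are increasing. Then $r_{X_{2:n}}(x)\ge r_{Y_{2:n}}(x)$.
\item[(ii)] Suppose $\bm\lambda=\bm\mu=\lambda\bm1_n$, $1/\bm\theta\succeq^m1/\bm\delta$, and $-wr_b(w)$, $wq'(w)$, $-q(w)$ are convex. Then $r_{X_{2:n}}(x)\le r_{Y_{2:n}}(x)$.
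\end{itemize}
\end{theorem}
\begin{proof}
Take the vectors in $\mathcal D_+$. As before, $u_i,v_i>a$ and $v_i$ increases with $i$. From $\bar F_{X_{2:n}}(x)=[1+\sum_iq(u_i)]\prod_i(1-F_b(u_i))$ we obtain
\begin{equation}\label{eq:hr}
r_{X_{2:n}}(x)=\sum_i\frac{r_b(u_i)}{\theta_i}-\frac{\sum_iq'(u_i)/\theta_i}{1+\sum_iq(u_i)},
\end{equation}
and likewise for $\bm Y$. The three sums are nonnegative, and we compare them separately. Suppose $\bm z-\bm y\in\K$ has total sum zero, and $f_1,\dots,f_n$ are convex with $f_i'(z_i)$ increasing in $i$. Then \eqref{eq:abel} with $D_n=0$ gives
\begin{equation}\label{eq:kar}
\sum_if_i(y_i)-\sum_if_i(z_i)\ge-\sum_if_i'(z_i)(z_i-y_i)\ge0.
\end{equation}

(i) Take $y_i=x-\lambda_i$ and $z_i=x-\mu_i$. Let $f_i(y)$ be, in turn, $r_b(y/\theta_i)/\theta_i$, $-q'(y/\theta_i)/\theta_i$ and $q(y/\theta_i)$. The slopes at $z_i$ are
\[
\frac{r_b'(v_i)}{\theta_i^2}=\frac{v_i^2r_b'(v_i)}{z_i^2},\qquad
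\frac{-q''(v_i)}{\theta_i^2}=\frac{-v_i^2q''(v_i)}{z_i^2},\qquad
\frac{q'(v_i)}{\theta_i}.
\]
The third increases with $i$, and so do the first two under the first alternative. Under the second, note that a nonpositive increasing quantity divided by a positive increasing one is increasing. This shows both that the first two slopes increase with $i$ and that $r_b'$ and $-q''$ are increasing. All the $f_i$ are therefore convex, and \eqref{eq:kar} and \eqref{eq:hr} give the claim.

(ii) Substitute $1/\theta_i=u_i/(x-\lambda)$ in \eqref{eq:hr}, and $1/\delta_i=v_i/(x-\lambda)$ in its counterpart for $\bm Y$. Apply \eqref{eq:kar} with $\bm y=\bm u$ and $\bm z=\bm v$ to each of the three given convex functions.
\end{proof}

If $a=0$, part (ii) gives $X_{2:n}\ge_{hr}Y_{2:n}$, since both hazard rates vanish below $x_0=\lambda$.

We close with two counterexamples. The first shows that no proof can remove the restriction $x\ge x_0$ from Theorems \ref{th:main} and \ref{th:dfr}.

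\begin{counterexample}\label{cex:range}\rm
Take $n\ge3$ independent components, any baseline, any $\alpha$, and a common scale $\theta$. For $0<\varepsilon<m$, let
\[
\bm\lambda=(m+(n-1)\varepsilon,\,m-\varepsilon,\dots,m-\varepsilon),\qquad\bm\mu=m\bm1_n,
\]
so that $\bm\lambda\succeq^m\bm\mu$. At $x=m+a\theta=x_0-(n-1)\varepsilon$ no component of $\bm Y$ can have failed, while $X_2$ and $X_3$ both may have. Thus
\[
\bar F_{X_{2:n}}(x)\le1-F_b^{2\alpha}(a+\varepsilon/\theta)<1=\bar F_{Y_{2:n}}(x),
\]
and $x_0-x$ can be made arbitrarily small.

For instance, take $F_b(w)=1-w^{-2}$ for $w\ge1$, the baseline with which Das and Kayal illustrate DK~3.1. With $\alpha=1$, $\theta=3$, $\bm\lambda=(4,1,1)$ and $\bm\mu=(2,2,2)$, we have $x_0=7$ and
\[
\bar F_{X_{2:3}}(5)=\frac{207}{256}<1=\bar F_{Y_{2:3}}(5).
\]
So even $x>\max_i\lambda_i$ is not enough when $a>0$. An exponential baseline shows in the same way that DK~3.2 is false as printed.
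\end{counterexample}

The second explains why we keep a common generator, although DK~3.15--3.18 allow two.

\begin{counterexample}\rm
Let $n=2$, and give all four components the same ELS distribution, with Pareto baseline for DK~3.15--3.16 and exponential baseline for DK~3.17--3.18. Let $\bm X$ and $\bm Y$ have the log-concave generators $\psi_1(z)=\exp(1-e^z)$ and $\psi_2(z)=e^{-z}$. Since $\psi_2^{-1}(\psi_1(z))=e^z-1$ is super-additive, those statements assert $X_{2:2}\le_{st}Y_{2:2}$. But for $x>x_0$, with $p\in(0,1)$ the marginal survival probability,
\[
\bar F_{X_{2:2}}(x)=2p-p^2e^{-(\log p)^2}>2p-p^2=\bar F_{Y_{2:2}}(x).
\]
Exchanging the generators contradicts the sub-additive versions.
\end{counterexample}

\section{Applications}
Let $\alpha$, $\psi$, $F_b$, $\bm\lambda$ and $\bm\theta$ be as in Theorem \ref{th:main}. Let $\bar\lambda$ be the arithmetic mean of the locations and $\theta_H$ the harmonic mean of the scales. Choosing $\bm\mu=\bar\lambda\bm1_n$ and $\bm\delta=\theta_H\bm1_n$ gives
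\[
\bar F_{X_{2:n}}(x)\ge n\psi\bigl((n-1)s\bigr)-(n-1)\psi(ns),\qquad s=g\Bigl(\frac{x-\bar\lambda}{\theta_H}\Bigr),\quad x\ge x_0.
\]
\begin{itemize}
\item In reliability, the heterogeneous fail-safe system is at least as reliable as this homogeneous one once every component has passed its guaranteed life. By Counterexample \ref{cex:range}, it may be less reliable on shorter missions.
\item In a second-price reverse auction with bids $X_i$, the price is $X_{2:n}$. The display bounds from below the probability that the price exceeds a level $x\ge x_0$.
\end{itemize}

\section{Conclusion}
Under the hypotheses of Theorem \ref{th:main}, nonnegative partial sums pass from the parameter differences to $\log(v_i/u_i)$, and from there to $s_i-t_i$. Convexity of the generator then orders the survival functions. Each step consists of a tangent inequality and Abel's identity, so location, scale and dependence need no separate treatment. The comparison holds on $[x_0,\infty)$. It extends to the usual stochastic order in the cases of Corollary \ref{cor:st}, but not in general.

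\end{document}
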